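# A Short Proof of the Characterization of Direct-Causal Edges in Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed edge $X \to Y$ in a Maximal Ancestral Graph (MAG) leaves open (a) whether $X$ and $Y$ have a latent common cause and (b) whether observed variables mediate all of the causation. Borboudakis, Triantafillou and Tsamardinos showed that an edge that cannot be confounded can be fully mediated exactly when the MAG contains a path $X \to W \to Y$ whose second edge can be confounded. Their proof depends on Zhang's theory of visible edges. In this paper, we prove the theorem from the definitions, without visibility. Both directions rest on one observation: an inducing walk can be shortcut by a new edge or a new confounder without changing the MAG.

## 1 Introduction

A MAG (Richardson and Spirtes, 2002) records the conditional independencies and the ancestral relations among the observed variables of a Directed Acyclic Graph (DAG). Many DAGs have the same MAG, and they may disagree on what an edge $X \to Y$ stands for. The edge is **pure-causal** if none of them gives $X$ and $Y$ a latent common parent. It is **possibly-indirect** if, in at least one of them, $X$ affects $Y$ only through other observed variables. The main theorem of (Borboudakis et al., 2012), Theorem 3 there, determines which pure-causal edges are possibly-indirect.

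The original proof passes through *visibility*, a condition on the collider paths of the MAG. It imports Lemmas 9 and 10 of (Zhang, 2008): a visible edge admits no inducing path into its tail, and an invisible edge can be confounded. It then shows that $W \to Y$ can be confounded by refuting the two ways in which that edge could be visible. A counterpart of the "only if" direction for partial ancestral graphs, with cycles allowed, appears in (Mooij and Claassen, 2020, Section 3.7). That proof also uses visibility.

In this paper, we show that $W \to Y$ can be confounded by *inserting the confounder into the DAG at hand*. This removes visibility, both of Zhang's lemmas and the case analysis on collider paths. The same insertion lemma serves for the converse. There, the original argument exhibits an alternative directed path and an alternative inducing path. We also construct a DAG without the direct effect and verify its MAG. No outside result is used.

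Several ideas are borrowed. The choice of $W$ near the start of an inducing path, and the path $X \to W \leftarrow H \to Y$, come from (Borboudakis et al., 2012). Lemma 1 below is standard; compare Proposition 1 and Lemma 1 of (Mooij and Claassen, 2020). Lemma 2 adapts the known principle that a suitable edge can be added alongside an inducing path without changing the independence model (Richardson and Spirtes, 2002, Theorem 5.1; Sadeghi and Lauritzen, 2014). The closest version, for local independence graphs, is in (Mogensen and Hansen, 2020, Section 4). Our contribution is to show that this principle can replace visibility in the proof.

## 2 Background

All graphs are finite, and each vertex of a DAG is either *observed* or *latent*. We write $\mathrm{An}(A)$ for the set of ancestors of $A$, including $A$ itself, and $\mathrm{An}(A,B)$ for $\mathrm{An}(A) \cup \mathrm{An}(B)$.

A *walk* may traverse edges in either direction and may repeat vertices. A *path* is a walk without repetitions. A walk is *into* an end-point if its edge at that end has an arrowhead there. An interior vertex of a walk is a *collider* if both neighboring edges of the walk point to it. The words "interior" and "collider" refer to individual occurrences of a vertex.

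**Definition 1** (Inducing Path)**.** A path between distinct observed vertices $A$ and $B$ is an *inducing path* if (a) all its observed interior vertices are colliders, and (b) all its colliders lie in $\mathrm{An}(A,B)$.

**Definition 2** (Marginal and Extension)**.** The *marginal* $M$ of a DAG $G$ is the graph on its observed vertices in which $A$ and $B$ are adjacent exactly when $G$ has an inducing path between them. The edge is $A \to B$ if $A \in \mathrm{An}(B)$ in $G$, it is $A \leftarrow B$ if $B \in \mathrm{An}(A)$, and it is $A \leftrightarrow B$ otherwise. The DAG $G$ is called an *extension* of $M$.

As in (Borboudakis et al., 2012), there are no selection variables, and the MAGs that arise in this way are called *directed* (DMAGs). It is convenient to work with walks, because they are easier to splice than paths.

**Definition 3** (Inducing Walk)**.** A walk between distinct observed vertices $A$ and $B$ is an *inducing walk* if (a) all its observed interior vertices are colliders, and (b) all its vertices lie in $\mathrm{An}(A,B)$.

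**Lemma 1.** *Let $G$ be a DAG with marginal $M$.*

*(a) Every inducing path is an inducing walk, and a shortest inducing walk between two vertices is an inducing path. Thus inducing walks also determine adjacency in $M$.*

*(b) If $M$ contains $A \to B$ or $A \leftrightarrow B$, then every inducing walk between $A$ and $B$ is into $B$.*

*Proof.* (a) From any vertex of a path, following the arrows along the path leads to a collider or an end-point. This gives the first claim. If an inducing walk repeats a vertex, cut out the part between two occurrences. If the merged occurrence is observed and interior, then both occurrences were colliders, so it is a collider too. The shorter walk is therefore inducing.

(b) Otherwise the walk contains a child of $B$. By acyclicity this child is not in $\mathrm{An}(B)$, so it is in $\mathrm{An}(A)$. Then $B \in \mathrm{An}(A)$, and the edge of $M$ would be $A \leftarrow B$. □

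## 3 Problem Definition

We call a directed path between distinct observed vertices *unmediated* if it has no observed interior vertex. An unmediated path from $A$ to $B$ is inducing, so it puts the edge $A \to B$ in the marginal.

**Definition 4** (Edge Labels)**.** An edge $X \to Y$ of a DMAG $M$ is **possibly-confounded** if some extension of $M$ contains $X \leftarrow H \to Y$ with $H$ latent, and **pure-causal** otherwise. It is **possibly-indirect** if some extension of $M$ has no unmediated path from $X$ to $Y$, and **direct-causal** otherwise.

**Problem 1.** Determine which pure-causal edges of a DMAG are possibly-indirect.

These are the labels of (Borboudakis et al., 2012), where direct causation means causation that is not mediated by *observed* variables. Problem 2 of that paper speaks of the edge being absent from an extension. A chain of latent vertices must there count as the edge, since otherwise any edge could be made absent by subdividing it as $X \to H \to Y$. One may instead admit only extensions whose latent vertices have no parents, so that an unmediated path is literally an edge. All our constructions stay within that class, so the proof covers this convention as well.

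## 4 Adding Edges and Confounders to an Extension

The following lemma is the one tool we need.

**Lemma 2.** *Let $G$ be an extension of $M$. Each of the following operations produces an extension of $M$:*

*(a) adding an edge $A \to B$ that belongs to $M$;*

*(b) adding $A \leftarrow H \to B$ with a new latent vertex $H$, provided that $G$ has an inducing walk between $A$ and $B$ that is into both.*

*Proof.* Let $s$ be the added path and $G^+$ the resulting graph. In both cases $G$ has an inducing walk $p$ between $A$ and $B$ that is into each end-point that $s$ is into; in case (a) this is Lemma 1. The addition creates no directed cycle and does not change the ancestral relations among the vertices of $G$. Hence inducing walks of $G$ remain inducing, and we only need to exclude new adjacencies.

Let $q$ be an inducing path of $G^+$ between $C$ and $D$. If it uses no new edge, it is inducing in $G$. Otherwise it contains $s$, which we replace by $p$. Since $A$ and $B$ are on $q$, all vertices of $p$ lie in $\mathrm{An}(A,B) \subseteq \mathrm{An}(C,D)$. No arrowhead is lost at the two junctions, so all observed interior vertices are still colliders. The result is an inducing walk of $G$, so $C$ and $D$ are already adjacent in $M$. □

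## 5 Characterizing the Possibly-Indirect Edges

We can now solve Problem 1.

**Theorem 1** (Borboudakis et al., 2012, Theorem 3)**.** *A pure-causal edge $X \to Y$ of a DMAG $M$ is possibly-indirect if and only if $M$ contains a path $X \to W \to Y$ whose edge $W \to Y$ is possibly-confounded.*

*Proof.* **If.** Take an extension $G$ that contains $W \leftarrow H \to Y$ with $H$ latent. By Lemma 2(a), we may assume that $G$ contains every directed edge of $M$. Delete $X \to Y$ and all edges from $X$ to latent vertices. The resulting DAG $G'$ has no unmediated path from $X$ to $Y$. We check that its marginal is $M$.

*Every observed vertex $B$ keeps its ancestors.* A directed path to $B$ that loses an edge passes through $X$ and is intact up to $X$. The rest of it splits into unmediated paths, so $M$ has a directed path from $X$ to $B$. The edges of that path are in $G'$, except possibly $X \to Y$, which we replace by $X \to W \to Y$.

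*The adjacencies are unchanged.* Deleting edges creates no inducing walk, so it suffices to find an inducing walk in $G'$ for each edge of $M$. For $X \to Y$, take $X \to W \leftarrow H \to Y$. For any other directed edge, take the edge itself. For a bi-directed edge, take any inducing walk of $G$ between its end-points. This walk is into both end-points by Lemma 1(b), so none of its edges is out of an observed vertex, and it survives in $G'$.

**And only if.** Let $G$ be an extension with no unmediated path from $X$ to $Y$, and let $p$ be an inducing walk from $X$ to $Y$ in $G$. Its vertices lie in $\mathrm{An}(X,Y) = \mathrm{An}(Y)$, and it is into $Y$ by Lemma 1(b). If it were also into $X$, Lemma 2(b) would make $X \to Y$ possibly-confounded. So $p$ begins with an edge $X \to V$.

Follow a directed path from $V$ to $Y$ up to its first observed vertex $W$, so that $W = V$ if $V$ is observed. Together with $X \to V$, this gives an unmediated path from $X$ to $W$. Hence $W \neq Y$, and $X \to W$ is in $M$.

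Now go from $W$ back to $V$ along this directed path, and continue along $p$ to $Y$. This walk is inducing: its vertices lie in $\mathrm{An}(Y)$, and its observed interior vertices are colliders inherited from $p$. It is into $Y$. It is also into $W$, by construction if $W \neq V$, and because $V$ is a collider on $p$ if $W = V$. Since $W \in \mathrm{An}(Y)$, the edge $W \to Y$ is in $M$, and by Lemma 2(b) it is possibly-confounded. □

## 6 Conclusion

The characterization of the possibly-indirect pure-causal edges follows from substituting one inducing walk into another. The proof is constructive in both directions. It turns an extension in which $W \to Y$ is confounded into one in which $X \to Y$ is fully mediated. Conversely, from the latter it finds a vertex $W$ and confounds $W \to Y$ by adding a single latent vertex. Visibility remains useful for computing the labels from the MAG, but the theorem that relates the labels does not need it.
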